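# All or Nothing: Which TGD Constraints Make Every Query Linear Time?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which sets of constraints make *all* conjunctive queries (CQs) evaluable in linear time. Queries may use filters, that is, unary relations that the constraints do not mention. We give one criterion for arbitrary tuple-generating dependencies (TGDs), equality-generating dependencies, and denial constraints: on every model, the answers to every binary CQ must form a disjoint union of bicliques. If it holds, then after linear preprocessing every first-order query admits counting, constant-time testing, constant-delay enumeration, and lexicographic direct access in polylogarithmic time. If it fails, then Boolean CQ evaluation is W[1]-hard, and no fixed exponent suffices for all CQs unless one suffices for all clique sizes. For TGDs, the resulting dichotomies for counting and direct access also hold without filters. The criterion is undecidable, already for full TGDs over schemas of arity two.

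## 1 Introduction

Since Yannakakis' algorithm for acyclic conjunctive queries (CQs) [18], linear time evaluation has usually been classified one query at a time. For self-join free CQs on unconstrained databases, this has produced conditional dichotomies in terms of acyclicity and free-connexity [2, 5]. Carmeli and Kröll [7] treated unary functional dependencies. Deeds et al. [10] treated arbitrary ones, in part only for combinatorial algorithms. For guarded tuple-generating dependencies (TGDs), there are parameterized classifications [3, 13].

Carmeli, Lutz, and Przybyłko [8] began the study of linear time evaluation under TGDs. They consider single-testing, all-testing, counting, lexicographic direct access, and enumeration. Their tagging technique yields dichotomies for frontier-guarded full TGDs and for certain non-recursive TGDs. They also exhibit a CQ that two full TGDs make linear time although it is not equivalent to any acyclic CQ, and they regard a classification for all TGDs as out of reach. Even equivalence to an acyclic CQ is undecidable under full TGDs [4].

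In this paper, we classify the constraints instead of the queries. A schema is designed before its queries are known, so it is natural to ask: *which constraints guarantee linear time for every query?* We let queries use *filters*, unary relations that do not occur in the constraints. They model selection conditions on single values and play the role of the colors in [8, 9].

This question can be answered without any syntactic restriction on the TGDs, and with equality-generating dependencies (EGDs) and denial constraints included. Call a set of constraints *rectangular* if, on each of its models, the answers to each binary CQ form a disjoint union of bicliques. We show that the answers to every CQ then have a factorized representation in which each value occurs at most once per variable. We compute it in time linear in the database and polynomial in the query. From this we obtain algorithms with linear preprocessing for all five modes and for all first-order queries.

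If the constraints are not rectangular, then $k$-clique detection reduces to Boolean CQ evaluation with a polynomial overhead that is independent of $k$. Assuming that the exponent of $k$-clique detection is unbounded, we obtain a gap: constraints that put all CQs in time $O(\|D\|^{100})$ put all first-order queries in time $O(\|D\|)$. We prove that this assumption is also necessary for the dichotomy. We use neither SETH nor the $n^{k-o(1)}$ form of the hyperclique hypothesis, both of which were recently refuted (see [1, 14]). For counting and direct access under arbitrary TGDs, we remove the filters and so return to the exact setting of [8]. Finally, we show that rectangularity is undecidable.

Two other lines of work are close to ours. The first concerns algorithmic metatheorems. First-order queries admit linear preprocessing and constant delay on classes of bounded expansion [16]. On a hereditary graph class, first-order model checking is fixed-parameter tractable if the class is monadically dependent [12] and AW[∗]-hard otherwise [11]. Our classes may be dense, have any arity, and need not be hereditary. Their closure under direct products is what gives strictly linear time on one side and hardness for mere CQs on the other.

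The second is the work of Bulatov and Marx [6] on constraint satisfaction with cardinality constraints over a fixed finite domain. Their tractable languages are the *non-crossing decomposable* ones. We derive their conditions from binary rectangularity and closure under products, and our structural argument then follows the idea behind their algorithm. Their running time is exponential in the domain size, whereas ours has to be linear in it. Factorized representations and their readability are due to Olteanu and Závodný [17].

## 2 Preliminaries

**Databases and Filters.** Fix a finite schema $\mathbf S$ and an infinite supply of further unary symbols, called *filters*. A *database* $D$ is a finite set of facts over $\mathbf S$ and the filters. It has active domain $\mathrm{dom}(D)$ and size $\|D\|$. An *expansion* of $D$ interprets fresh filters by subsets of $\mathrm{dom}(D)$.

**Queries.** CQs and first-order (FO) queries contain no constants and have pairwise distinct answer variables. They may use filters unless they are called *filter-free*. A CQ is *full* if it has no quantified variables and *binary* if it has two answer variables. FO queries may use equality and are evaluated over the active domain. We write $q(D)$ for the set of answers.

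**Dependencies.** A *dependency* is a TGD $\phi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z)$, an EGD $\phi(\bar x)\to x_i=x_j$, or a denial constraint $\phi(\bar x)\to\bot$. Here $\phi$ and $\psi$ are conjunctions of $\mathbf S$-atoms. A TGD is *full* if $\bar z$ is empty. For a set $\mathcal T$ of dependencies, a *$\mathcal T$-database* is a database that satisfies $\mathcal T$.

The *product* $D\times D'$ contains $R(\langle a_1,b_1\rangle,\dots,\langle a_r,b_r\rangle)$ whenever $R(\bar a)\in D$ and $R(\bar b)\in D'$. A tuple of pairs is an answer to a CQ on $D\times D'$ if and only if its two components are answers on $D$ and $D'$. Hence $\mathcal T$-databases are closed under products. They are also closed under expansions.

**Query Evaluation.** As in [8], we use a word RAM with logarithmic word size, on which the input can be sorted in linear time. We may thus assume that $\mathrm{dom}(D)=\{1,\dots,n\}$. With scratch arrays of length $n$, allocated once and cleaned after each use, any $m$ items can be grouped by a value from $\mathrm{dom}(D)$ in time $O(m)$.

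A query $q$ is *easy* w.r.t. $\mathcal T$ if, for every order of its answer variables, a $\mathcal T$-database $D$ can be preprocessed in time $O(\|D\|)$ so that we can

- output $|q(D)|$;
- test whether a given tuple is an answer in constant time;
- enumerate $q(D)$ in lexicographic order with constant delay; and
- return the $i$th answer in that order, given $i$, in time $O(\log^2\|D\|)$.

In particular, single-testing takes linear time. Hidden constants may depend on $q$.

The *unbounded clique hypothesis* states that there is no $c$ such that, for every $k$, a $k$-clique in an $n$-vertex graph can be detected in time $O(n^c)$. It is the non-uniform version of FPT ≠ W[1].

## 3 Getting Started

Small changes to the constraints can decide whether all queries are easy. The positive claims in the next two examples follow from Theorem 4 and Section 4.

**Example 1.** If the schema consists of binary relations that are all required to be one-to-one, then every query is easy. The same holds for a single binary relation $F$ that is required to be a partial function. Now combine $F$ with a one-to-one relation $M$. The CQ
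$$q(x,y)\leftarrow F(z,x),\,M(z,z'),\,F(z',y)$$
can then define any graph, by using fresh values $z,z'$ for each edge.

**Example 2.** Full TGDs can state that $E_1\subseteq\dots\subseteq E_h$ are equivalence relations, such as being in the same city, region, and country. Every query is then easy. This remains true if we add one-to-one relations $M$ such that $M(x,y)$ and $M(x',y')$ imply $E_j(x,x')\leftrightarrow E_j(y,y')$ for all $j$. The models can now contain both large cliques and large induced grids. Without the inclusions, two equivalence relations already violate the following definition, through the CQ $q(x,y)\leftarrow E_1(x,z),E_2(z,y)$.

**Definition 3.** A binary relation is *rectangular* if it contains $(a',b')$ whenever it contains $(a,b)$, $(a,b')$, and $(a',b)$. A set $\mathcal T$ of dependencies is *rectangular* if $q(D)$ is rectangular for every binary CQ $q$ and every $\mathcal T$-database $D$.

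Our main result is unconditional.

**Theorem 4.** *Let $\mathcal T$ be a set of dependencies over $\mathbf S$.*

1. *If $\mathcal T$ is rectangular, then every FO query is easy w.r.t. $\mathcal T$. Moreover, given a CQ $q$ and a $\mathcal T$-database $D$, one can compute $|q(D)|$ in time $\mathrm{poly}(\|q\|)\cdot\|D\|$.*
2. *Otherwise, there are Boolean CQs $q_k$ with filters, computable in time $\mathrm{poly}(k)$, and a polynomial time algorithm that maps each graph $G$ to a $\mathcal T$-database $D_G$, such that for all $k$, $G$ has a $k$-clique if and only if $D_G\models q_k$.*

In the second case, evaluation with the CQ as part of the input is thus NP-hard and W[1]-hard.

**Corollary 5.** *Assuming the unbounded clique hypothesis, the following are equivalent for every set $\mathcal T$ of dependencies:*

1. *$\mathcal T$ is rectangular;*
2. *every FO query, with filters allowed, is easy w.r.t. $\mathcal T$;*
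3. *for some $d$, every Boolean CQ, with filters allowed, can be evaluated w.r.t. $\mathcal T$ in time $O(\|D\|^d)$.*

*Proof.* Point 1 implies Point 2 by Theorem 4, and Point 2 implies Point 3. If Point 3 holds and Point 1 fails, then Theorem 4 lets us detect $k$-cliques with an exponent that is independent of $k$. ∎

Filters are needed in Point 3. The TGD $E(x,y)\to E(x,x)$ is not rectangular, yet it makes every filter-free Boolean CQ over $\{E\}$ true as soon as $E$ is non-empty.

## 4 Rectangular Constraints

We view an answer set as a relation $R$ *over* a set $V$ of variables. We write $R_x$ and $R_{xy}$ for its unary and binary projections. *Restricting* $x$ to a set $X$ means keeping the tuples $t$ with $t(x)\in X$.

**Definition 6.** An *expression* is one of the following:

- a leaf $\langle x{:}a\rangle$, which denotes a single tuple over $\{x\}$;
- a Cartesian product of at least two expressions over pairwise disjoint sets of variables;
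- a union of at least two expressions over the same set of variables.

No leaf $\langle x{:}a\rangle$ may occur twice. A relation is *read-once* if it is empty, nullary, or denoted by an expression.

We flatten expressions so that unions and products alternate. An expression over $V$ then has depth at most $2|V|$ and at most $2|V|\cdot|\mathrm{dom}(D)|$ nodes. Every leaf is used by some tuple, and two operands of a union have no common value in any column.

For $z\in V$, the *$z$-fibers* of $R$ are the non-empty sets $\{a\mid(\bar b,a)\in R\}$, where $\bar b$ assigns the variables other than $z$.

**Lemma 7.** *Let $R$ be denoted by an expression.*

1. *Restrictions and projections of $R$ are read-once. Their expressions can be computed in time linear in the given one.*
2. *The $z$-fibers of $R$ are the value sets of the maximal subexpressions over $\{z\}$, and hence pairwise disjoint. In particular, $R$ is rectangular if it is binary.*

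*Proof.* To restrict, delete the unwanted leaves. Then, bottom-up, delete the products that lost a factor and the unions that lost all operands. To project, omit the subexpressions that contain only unwanted variables. In both cases, contract nodes with one child.

For Point 2, fix $\bar b$ and descend from the root. At a product, one factor contains $z$. At a union with a variable other than $z$, at most one operand is compatible with $\bar b$. So a fiber is the value set of the subexpression over $\{z\}$ that we reach. Every such maximal subexpression arises, since every leaf is used. ∎

**Theorem 8.** *A set $\mathcal T$ of dependencies is rectangular if and only if $q(D)$ is read-once for every CQ $q$ and every $\mathcal T$-database $D$.*

*Proof.* The 'if' direction is Lemma 7. For the converse, fix a $\mathcal T$-database $D$. Call a relation *definable* if it is the answer set of a CQ on an expansion of $D$. Definable relations are closed under joins, projections, and restrictions, and the binary ones are rectangular. Steps 1 and 2 establish the two other conditions of non-crossing decomposability [6].

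*Step 1: a definable relation $R$ contains every tuple whose projections to at most two variables belong to the corresponding projections of $R$.*

Let $t$ be a counterexample. Let $U$ be a minimal set of variables such that $t|_U$ is not in the projection of $R$ to $U$. Then $U$ contains three variables $x,y,z$. Restrict the other variables of $U$ to their values in $t$, and project to $x,y,z$.

In each of the three columns, call the value of $t$ zero. By minimality, we can choose in each column another value, called one, such that the relation contains $100$, $010$, and $001$. It does not contain $000$. Restrict the columns to these two values and call the result $P$.

Restricting $z$ to $0$ gives a rectangular relation that contains $10$ and $01$ but not $00$. Hence $110\notin P$, and symmetrically $101,011\notin P$. The projection $P_{xy}$ contains $00$, $01$, and $10$, and therefore $11$. So $111\in P$, and $P$ is the relation $x+y+z=1$ over $\mathbb F_2$.

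Let $D'$ be the expansion in which $P$ is defined. On the $\mathcal T$-database $D'\times D'$, the same CQ defines $x+y+z=(1,1)$ over $\mathbb F_2^2$. Exclude $z=(1,1)$ by a filter and project $z$ away. We obtain $x\ne y$ on a four-element set. This relation is not rectangular, a contradiction.

*Step 2: if $\theta,\theta'$ are definable equivalence relations on the same set, then a $\theta$-class $B$ and a $\theta'$-class $B'$ are nested or disjoint.*

Otherwise, take $a_0\in B\cap B'$, $a_1\in B\setminus B'$, and $a_2\in B'\setminus B$. The definable relation
$$\{(u,v)\mid u\,\theta\,w \text{ and } w\,\theta'\,v \text{ for some } w\in\{a_0,a_1,a_2\}\}$$
contains $(a_1,a_2)$, $(a_1,a_1)$, and $(a_2,a_2)$, but not $(a_2,a_1)$. This contradicts rectangularity.

*Step 3: every definable relation $R$ over $V$ is read-once.*

We use induction on $|V|+|R|$ and may assume that $|V|\ge2$ and $R\neq\emptyset$. Let $H$ be the graph on $V$ in which distinct variables $x,y$ are adjacent if $R_{xy}\ne R_x\times R_y$. If $H$ is disconnected, then by Step 1, $R$ is the product of its projections to the components of $H$. The induction hypothesis applies to these.

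So let $H$ be connected. For an edge $xy$, let $\theta_{xy}$ relate two values of $R_x$ if they have a common partner in $R_{xy}$. By rectangularity, this is a definable equivalence relation with at least two classes.

Call $P\subsetneq R$ an *$x$-part* if $P=\{t\in R\mid t(x)\in B\}$ for a class $B$ of a definable equivalence relation $\theta$ on $R_x$. Parts exist because $H$ has an edge. Choose a part $P$ of maximum cardinality over all variables. We claim that if $P$ is an $x$-part and $xy$ is an edge, then $P$ is a $y$-part.

By maximality, no class of $\theta_{xy}$ properly contains $B$. By Step 2, $B$ is therefore a union of $\theta_{xy}$-classes. With $B'=P_y$, it follows that
$$t(x)\in B\iff t(y)\in B'\qquad\text{for all }t\in R.$$
Let $\theta'$ relate $b,b'\in R_y$ if they have $\theta$-equivalent partners in $R_{xy}$. This relation is definable, reflexive, and symmetric. Being rectangular, it is also transitive. The displayed equivalence shows that $B'$ is one of its classes, which proves the claim.

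As $H$ is connected, $P$ is a $v$-part for every $v\in V$. Hence $P$ and $R\setminus P$ have no common value in any column. Both are proper restrictions of $R$, so they have expressions by induction. The union of these expressions denotes $R$. ∎

We next give a sufficient condition. Let $\theta_0,\dots,\theta_h$ be equivalence relations on $\mathrm{dom}(D)$. A binary relation $\rho$ has *level* $\ell$ if for all $(a,b),(a',b')\in\rho$:

- (L1) $a\,\theta_j\,a'$ if and only if $b\,\theta_j\,b'$, for every $j\ge\ell$; and
- (L2) $a\,\theta_\ell\,a'$ implies $(a,b')\in\rho$.

**Lemma 9.** *If all relations of $D$ have arity at most two and each binary one has a level, then $q(D)$ is read-once for every CQ $q$.*

*Proof.* By Lemma 7, it suffices to consider full CQs. We use induction on the number of binary atoms, for all expansions of $D$ at once. Atoms $\rho(x,x)$ can be replaced with filters, and connected components can be treated separately. A component without binary atoms is unary and thus read-once.

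So let $q$ be connected, and let $\rho(x,y)$ be an atom of $q$ of maximum level $\ell$. By (L1), two answers are $\theta_\ell$-equivalent in one column if and only if they are so in all columns. This partitions $q(D)$ into groups with no common value in any column.

Consider one group, and let $A$ and $B$ be its sets of values for $x$ and $y$. By (L2), $A\times B\subseteq\rho$. The group is thus the answer set of the CQ in which $\rho(x,y)$ is replaced with filters $A(x)$ and $B(y)$. It is read-once by induction, and hence so is $q(D)$. ∎

For Example 2, take the identity as $\theta_0$ and $E_j$ as $\theta_j$, extended by the identity to values that occur only in filters. Then $E_j$ has level $j$ and the one-to-one relations have level $0$. The case $h=0$ is the first claim of Example 1.

A similar induction handles a single partial function $F$. In a connected full CQ, repeatedly identify variables that have a common $F$-predecessor. This only removes duplicate columns. Some variable $r$ is then reachable from all variables, so every column determines the value of $r$. Group the answers by this value. Within a group, the atoms that contain $r$ can be replaced with filters.

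No effective test can recognize all rectangular sets.

**Theorem 10.** *Rectangularity is undecidable for finite sets of full TGDs over schemas of arity at most two.*

The proof is in the appendix.

## 5 Conjunctive Queries

Theorem 8 shows that small expressions exist. We now construct them. The main step is a join that relies only on the promise that its result is read-once.

**Lemma 11.** *Let $F$ and $G$ be expressions of total size $s$ over $U$ and $W$, where $U\cap W=\{x\}$. If their natural join is read-once, then in time $O(|U\cup W|\cdot s)$ we can compute an expression for it or find that it is empty.*

*Proof.* First restrict both expressions to their common $x$-values. If there are none, the join is empty. Otherwise, call the following procedure $J(F,G)$, whose two arguments always have the same $x$-values.

1. If $F$ is over $\{x\}$, return $G$. Treat $G$ symmetrically.
2. If $F$ is a product $F_0\times F_1$ with $x$ in $F_0$, return $J(F_0,G)\times F_1$. Treat $G$ symmetrically.
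3. Otherwise, both arguments are unions of products. Call the set of $x$-values of an operand of $F$ or $G$ a *block*. For each inclusion-maximal block $B$, let $F_B$ and $G_B$ be the unions of the operands of $F$ and of $G$ whose blocks lie in $B$. Return $\bigcup_B J(F_B,G_B)$.

The join required in a recursive call is a projection or restriction of the caller's join, so it is read-once. We claim that in Case 3, any two blocks are nested or disjoint.

Suppose that a block $B$ of $F$ and a block $B'$ of $G$ violate this. Take $a_0\in B\cap B'$, $a_1\in B\setminus B'$, and $a_2\in B'\setminus B$. The operand with block $B$ is a product, so it has a leaf $\langle u{:}b\rangle$ in a factor that does not contain $x$. In $F$, this leaf occurs together with exactly the $x$-values in $B$. Choose $\langle w{:}c\rangle$ in the same way for $B'$. Let $b'$ be a $u$-value that occurs with $a_2$ in $F$, and let $c'$ be a $w$-value that occurs with $a_1$ in $G$.

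In the join, restrict $x$ to $\{a_0,a_1,a_2\}$ and project to $u,w$. The result contains $(b,c)$, $(b,c')$, and $(b',c)$. The value $b'$ belongs to another operand of $F$ than $b$, so among $a_0,a_1,a_2$ it occurs only with $a_2$. Likewise, $c'$ occurs only with $a_1$. Thus $(b',c')$ is missing, which contradicts Lemma 7.

By the claim, the maximal blocks partition the $x$-values, and each operand is passed to exactly one call. So the procedure is correct and repeats no leaf. At least one of $F_B,G_B$ is a single product, so Case 3 is followed by Case 2, which removes a variable. The recursion depth is therefore $O(|U\cup W|)$. Calls at the same depth receive disjoint parts of the input, and each spends time linear in its part. ∎

**Theorem 12.** *Let $\mathcal T$ be rectangular. Given a CQ $q$ and a $\mathcal T$-database $D$, we can decide in time $\mathrm{poly}(\|q\|)\cdot\|D\|$ whether $q(D)$ is empty and, unless it is empty or nullary, compute an expression for it.*

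*Proof.* Each relation of $D$ is read-once by Theorem 8, and we first compute its expression. This is trivial for unary relations, and nullary atoms are simply checked. For higher arity, link two tuples if they agree in some column, and compute the connected components using the incidence graph of tuples and column values.

Each component is a restriction, hence read-once. Its expression cannot be a union, so the component is the product of two of its projections. We find them by trying all bipartitions of the columns and comparing cardinalities, and then recurse. As $\mathbf S$ is fixed, this takes linear time.

Now give each variable occurrence in $q$ its own variable. The answer set of the resulting full CQ is the product of the relations of its atoms. We recover $q$ by identifying two variables $x,y$ at a time and projecting at the end. Every intermediate result is the answer set of a CQ and thus read-once.

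To identify $x$ and $y$, consider the minimal subexpressions that contain both. They are pairwise disjoint, and each is a product with $x$ and $y$ in different factors. In each of them, rename $y$ to $x$ and replace these two factors with their join. Then remove empty subexpressions as in Lemma 7.

Each of these joins is obtained from the next intermediate result by restricting $x$ to the $x$-values of that subexpression and projecting. It is thus read-once, and Lemma 11 applies. There are at most $\|q\|$ identifications, and each takes time $O(\|q\|^2\cdot|\mathrm{dom}(D)|)$. ∎

Adding at unions and multiplying at products yields $|q(D)|$. This proves the last claim in Point 1 of Theorem 4.

From now on, we expand $D$ with a filter $\mathrm{Dom}$ that holds for all of $\mathrm{dom}(D)$. We also allow equality atoms in CQs. They only identify variables or duplicate columns, and a column is duplicated by replacing each leaf $\langle x{:}a\rangle$ with $\langle x{:}a\rangle\times\langle y{:}a\rangle$.

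**Lemma 13.** *Let $\mathcal T$ be rectangular and let $q(x_1,\dots,x_m)$ be a fixed CQ. After linear preprocessing of a $\mathcal T$-database, we can*

1. *test whether a tuple is an answer in constant time;*
2. *find the $x_m$-fiber determined by $b_1,\dots,b_{m-1}$, if there is one, in constant time; and*
3. *given $b_1,\dots,b_{i-1}$ and $c$, count in logarithmic time the answers with this prefix and with $x_i\le c$.*

*Proof.* Store parent pointers and an array of pointers to the leaves. As the depth is constant, we can find in constant time the operand of a union that contains a given leaf. For Points 1 and 2, descend from the root into all factors of a product and into the operand of a union that an assigned variable selects.

For Point 3, store at each node its number of tuples. For each variable of the node, also store the sorted list of its values with cumulative tuple counts. These lists are built in linear time by scanning the leaves in increasing order of value and appending each to the lists of its ancestors. The weight of a leaf at an ancestor is the product of the sizes of the sibling factors along the path between them.

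Now descend as before, multiplying at products and returning zero if an assigned value is missing. At a node without assigned variables, use binary search if it contains $x_i$ and its stored size otherwise. ∎

## 6 First-Order Queries

To handle negation, we use representative sets for disequalities. The technique is known from [2], and related shortcut pointers appear in [16]. We need an ordered version. Given functions $f_1,\dots,f_k$ on a set $C$, say that $a\in C$ *avoids* a tuple $\bar c$ if $f_i(a)\ne c_i$ for all $i$.

**Lemma 14.** *For every $k$, there is a constant $r_k$ such that the following holds. Given a sorted set $C$ and $f_1,\dots,f_k$, we can compute in time $O(|C|)$, for all $a\in C$, sets $W(a)\subseteq C_{\ge a}$ of size at most $r_k$ such that, for every $\bar c$, $W(a)$ contains the least element of $C_{\ge a}$ that avoids $\bar c$, if there is one.*

*Proof.* For $I\subseteq\{1,\dots,k\}$, let $\mathrm{Rep}(\emptyset,I)=\emptyset$. For $L\subseteq C$ with least element $a_0$, let
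$$\mathrm{Rep}(L,I)=\{a_0\}\cup\bigcup_{i\in I}\mathrm{Rep}\big(\{a\in L\mid f_i(a)\ne f_i(a_0)\},\,I\setminus\{i\}\big).$$
This set has at most $r_{|I|}$ elements, where $r_0=1$ and $r_j=1+jr_{j-1}$.

By induction on $|I|$, it contains the least element of $L$ that avoids $\bar c$ on the indices in $I$. Indeed, if that element is not $a_0$, then $f_i(a_0)=c_i$ for some $i\in I$, and the $i$th term contains it.

Scan $C$ downwards and set $W(a)=\mathrm{Rep}(\{a\}\cup W(a^+),\{1,\dots,k\})$. Here $a^+$ is the successor of $a$ in $C$, and $W(a^+)$ is empty if there is none. Each step takes constant time. ∎

**Lemma 15.** *Let $\mathcal T$ be rectangular. For every FO query $\varphi$, there is a Boolean combination $\varphi'$ of CQs such that every $\mathcal T$-database $D$ can be expanded in linear time to a database $D'$ with $\varphi(D)=\varphi'(D')$.*

*Proof.* We use induction on $\varphi$, and only the existential quantifier needs an argument. After passing to disjunctive normal form, it suffices to eliminate $\exists z$ in front of
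$$\psi_0(\bar y,z)\wedge\neg\psi_1(\bar y,z)\wedge\dots\wedge\neg\psi_k(\bar y,z).\tag{$*$}$$
Here the $\psi_i$ are CQs, padded with $\mathrm{Dom}$-atoms so that they have the same answer variables.

Compute expressions for the $\psi_i$ on the current expansion and number their $z$-fibers from $1$. For $i\ge1$, let $f_i(a)$ be the number of the fiber of $\psi_i$ that contains $a$, or $0$ if there is none. Let $g_i(\bar b)$ be the number of the fiber determined by $\bar b$, or $-1$ if there is none. Since fibers are disjoint, $\psi_i(\bar b,a)$ holds if and only if $f_i(a)=g_i(\bar b)$. Hence the values of $z$ that satisfy $(*)$ for $\bar b$ are the elements of the $\psi_0$-fiber of $\bar b$ that avoid $(g_1(\bar b),\dots,g_k(\bar b))$.

Apply Lemma 14 to every fiber $C$ of $\psi_0$. This takes linear time in total. For $j\le r_k$, let a fresh filter $P_j$ contain the $j$th element of each set $W(\min C)$, where it exists. Every fiber of $\psi_0$ contains at most one element of $P_j$. If it contains a witness for $(*)$, then it contains one in some $P_j$. So $\exists z\,(*)$ is equivalent to
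$$\bigvee_{j\le r_k}\Big(\exists z\,\big(\psi_0\wedge P_j(z)\big)\ \wedge\bigwedge_{1\le i\le k}\neg\exists z\,\big(\psi_0\wedge P_j(z)\wedge\psi_i\big)\Big),$$
which is a Boolean combination of CQs. ∎

*Proof of Theorem 4, Point 1.* Let $\varphi(x_1,\dots,x_m)$ be an FO query, with the variables listed in the desired order. By Lemma 15, we may assume that it is a Boolean combination of CQs. Testing then follows from Lemma 13, and this settles the case $m=0$.

*Counting and direct access.* The indicator function of $\varphi$ is a fixed integer linear combination of indicator functions of conjunctions of CQs. After padding with $\mathrm{Dom}$-atoms, these conjunctions are CQs with answer variables $x_1,\dots,x_m$. So we can compute $|\varphi(D)|$, and Point 3 of Lemma 13 extends to $\varphi$. We find the $i$th answer by determining $x_1,\dots,x_m$ in turn with binary search, in time $O(\log^2\|D\|)$.

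*Enumeration.* For each $i$, apply Lemma 15 to $\varphi_i=\exists x_{i+1}\cdots\exists x_m\,\varphi$. Write the result as a disjunction of formulas $(*)$ with $z=x_i$, and prepare the sets $W(a)$ for each disjunct.

Given values $\bar b$ for $x_1,\dots,x_{i-1}$, we can list the witnesses of one disjunct in increasing order with constant delay. We locate the fiber $C$ and the numbers $g_j(\bar b)$ by Lemma 13. The first witness is the least avoiding element of $W(\min C)$, and the witness after $a$ is the least avoiding element of $W(a^+)$.

Merging constantly many such lists, without duplicates, enumerates $\{a\mid\varphi_i(\bar b,a)\}$ in order with constant delay. We nest these loops for $i=1,\dots,m$. Every prefix produced extends to an answer, so the overall delay is constant. ∎

## 7 Lower Bounds

A single violation of rectangularity can be amplified by taking powers.

*Proof of Theorem 4, Point 2.* Fix a $\mathcal T$-database $D$, a binary CQ $p$, and values $a_0,a_1,b_0,b_1$ such that $(a_i,b_j)\in p(D)$ if and only if $(i,j)\neq(1,1)$.

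Let $G$ have $n\ge2$ vertices, and set $\ell=\lceil\log_2n\rceil$ and $m=4\ell$. The power $D^m$ is a $\mathcal T$-database with at most $|D|^m=n^{O(1)}$ facts. For $s\in\{0,1\}^m$, let $a[s]=\langle a_{s_1},\dots,a_{s_m}\rangle$, and define $b[s]$ likewise. Then $(a[s],b[t])\in p(D^m)$ if and only if $s$ and $t$ have no $1$ in a common position.

Encode a vertex $u$ by the string $c(u)$ that consists of its $\ell$ bits followed by their complements. Let $\bar c(u)$ be the bitwise complement of $c(u)$. All codes contain exactly $\ell$ ones. Hence $c(u)$ and $\bar c(w)$ have no common $1$ if and only if $u=w$.

Let $D_G$ be the expansion of $D^m$ with the following filters, where $u,v$ range over the vertices:
$$\begin{aligned}
P_V&=\{a[c(u)c(u)]\}, & P_E&=\{a[c(u)c(v)]\mid u,v\text{ adjacent}\},\\
P_L&=\{b[\bar c(u)0^{2\ell}]\}, & P_R&=\{b[0^{2\ell}\bar c(u)]\}.
\end{aligned}$$
The CQ $p$ relates $a[c(u)c(v)]$ to exactly one element of $P_L$, the one for $u$. It also relates it to exactly one element of $P_R$, the one for $v$.

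Let $q_k$ be the existential closure of
$$\bigwedge_{i\le k}\big(P_V(v_i)\wedge P_L(l_i)\wedge P_R(r_i)\wedge p(v_i,l_i)\wedge p(v_i,r_i)\big)\ \wedge\bigwedge_{i<j\le k}\big(P_E(e_{ij})\wedge p(e_{ij},l_i)\wedge p(e_{ij},r_j)\big).$$
The first part says that $v_i,l_i,r_i$ encode the same vertex $u_i$. The second says that the $u_i$ are pairwise adjacent. ∎

The hypothesis in Corollary 5 cannot be weakened.

**Proposition 16.** *If the unbounded clique hypothesis fails, then there is a finite set of full TGDs that is not rectangular, but under which every Boolean CQ can be evaluated in linear time.*

*Proof.* Let $c\ge2$ be an integer such that $k$-cliques can be detected in time $O(n^c)$ for every $k$. Take a unary symbol $A$, a binary symbol $E$, and a $c$-ary symbol $K$. The TGDs say that all values in $E$ and $K$ belong to $A$ and that $K$ contains all $c$-tuples over $A$. Since $E$ is arbitrary, they are not rectangular. If $A$ has $n$ elements, then $\|D\|\ge n^c$.

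In a Boolean CQ, replace the $K$-atoms with $A$-atoms. Variables that occur only in filters are checked in linear time. The other $k$ variables range over $A$ and are subject to unary and binary conditions. Satisfying these is a $k$-clique problem in a graph with at most $kn$ vertices, which we can build and solve in time $O(\|D\|+n^c)$. ∎

## 8 Counting and Direct Access without Filters

For TGDs, counting can simulate filters. We use tagging together with the interpolation technique of Chen and Mengel [9]. Its compatibility with TGDs was exploited in [13] and, for full TGDs, in [8]. To cover arbitrary TGDs, we take the tags from a finite model and reach induced subdatabases through interpolation.

**Lemma 17.** *Let $\mathcal T$ be a set of TGDs and let $d\ge1$. If every full filter-free CQ admits counting w.r.t. $\mathcal T$ in time $O(\|D\|^d)$, then every Boolean CQ with filters can be evaluated w.r.t. $\mathcal T$ within the same bound.*

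*Proof.* Let $q$ be a Boolean CQ. Variables that occur only in filters can be checked separately. So assume that the set $V$ of variables is non-empty and that each of them occurs in an $\mathbf S$-atom.

Call an $\mathbf S$-atom over $V$ *implied* if it is satisfied by every homomorphism from the $\mathbf S$-atoms of $q$ to a $\mathcal T$-database. Let $p$ be the full CQ that consists of all implied atoms.

For each atom that is not implied, choose a $\mathcal T$-database and a homomorphism that witness this. Also take the database of all $\mathbf S$-facts over $V$, which satisfies every TGD, with the identity map. Let $M$ be the product of these finitely many databases. The chosen maps combine into an injection of $V$ into $\mathrm{dom}(M)$. Identifying $V$ with its image, the facts of $M$ over $V$ are exactly the atoms of $p$.

Given a $\mathcal T$-database $D$, construct the $\mathcal T$-database $N=M\times D$ in linear time. For a set $Z$, let $\#(Z)$ be the number of homomorphisms from $p$ to $N$ with image in $Z$. We first show how to compute it.

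Let $N_t$ result from $N$ by replacing each value outside $Z$ with $t$ clones, where a fact holds for clones exactly if it holds for the originals. Then $N_t$ satisfies $\mathcal T$: a match of a body projects to $N$, and the witnesses for the head can be lifted arbitrarily. The number $|p(N_t)|$ is a polynomial in $t$ of degree at most $|V|$ with constant term $\#(Z)$. Its values at $t=1,\dots,|V|+1$ thus give $\#(Z)$ in time $O(\|D\|^d)$.

Let $A_x\subseteq\mathrm{dom}(D)$ be the set of values that satisfy all filter atoms of $q$ on $x$. For $U\subseteq V$, let $Z_U=\{\langle x,a\rangle\mid x\in U,\ a\in A_x\}$. By inclusion–exclusion,
$$\sum_{U\subseteq V}(-1)^{|V\setminus U|}\,\#(Z_U)$$
counts the homomorphisms $h$ with image in $Z_V$ whose first component $\sigma\colon V\to V$ is surjective.

Such a $\sigma$ is a bijective endomorphism of $p$, hence an automorphism. So $h\circ\sigma^{-1}$ has the form $x\mapsto\langle x,g(x)\rangle$, where $g$ is a homomorphism from $q$ to $D$. Conversely, every homomorphism $g$ from $q$ to $D$ satisfies all implied atoms and gives such an $h$. Thus $D\models q$ if and only if the sum is positive. ∎

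**Theorem 18.** *Let $\mathcal T$ be any set of TGDs over $\mathbf S$. Assuming the unbounded clique hypothesis, the following are equivalent:*

1. *$\mathcal T$ is rectangular;*
2. *every filter-free CQ admits linear time counting w.r.t. $\mathcal T$;*
3. *every filter-free CQ admits lexicographic direct access w.r.t. $\mathcal T$, for every variable order, with linear preprocessing and polylogarithmic access time;*
4. *for some $d$, every full filter-free CQ admits counting w.r.t. $\mathcal T$ in time $O(\|D\|^d)$.*

*Proof.* Point 1 implies Points 2 and 3 by Theorem 4. Each of these implies Point 4; for Point 3, use binary search for the largest valid index. Point 4 implies Point 1 by Lemma 17 and Corollary 5. ∎

The theorem fails once EGDs are allowed. TGDs and EGDs can state that a ternary relation is the graph of addition in a vector space over $\mathbb F_2$. On a space with $n$ elements, a filter-free CQ has $n^k$ answers, where $k$ depends only on the query. Counting is thus trivial, although a filter makes $x\ne y$ definable.

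## 9 Conclusion

For queries with filters, and under the unbounded clique hypothesis, a set of dependencies either makes every first-order query easy or leaves CQs of arbitrarily high exponent. Binary CQs determine which case holds. The proof of Theorem 4 uses only closure under products and expansions, so it applies to every class of databases with these two properties.

Our results do not classify individual queries under non-rectangular constraints. Two further questions remain open. Which TGDs make all *filter-free* CQs easy for testing or for enumeration? And for which natural classes of dependencies is rectangularity decidable?

## References

1. D. Aggarwal. Unpredictability in fine-grained complexity: The linear and quasilinear witness hypotheses. arXiv:2612.19657, 2026.
2. G. Bagan, A. Durand, E. Grandjean. On acyclic conjunctive queries and constant delay enumeration. CSL 2007.
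3. P. Barceló, V. Dalmau, C. Feier, C. Lutz, A. Pieris. The limits of efficiency for open- and closed-world query evaluation under guarded TGDs. PODS 2020.
4. P. Barceló, G. Gottlob, A. Pieris. Semantic acyclicity under constraints. PODS 2016.
5. J. Brault-Baron. *De la pertinence de l'énumération*. PhD thesis, Université de Caen, 2013.
6. A. Bulatov, D. Marx. The complexity of global cardinality constraints. *Logical Methods in Computer Science*, 2010.
7. N. Carmeli, M. Kröll. Enumeration complexity of conjunctive queries with functional dependencies. *Theory of Computing Systems*, 2020.
8. N. Carmeli, C. Lutz, M. Przybyłko. Let's play tag: Linear time evaluation of conjunctive queries under TGD constraints. arXiv:2603.18709, 2026.
9. H. Chen, S. Mengel. A trichotomy in the complexity of counting answers to conjunctive queries. ICDT 2015.
10. K. Deeds, T. C. Merkl, D. Paul-Pena, C. Seshadhri, V. Surianarayanan. Lower bounds and linear-time dichotomies for conjunctive queries with functional dependencies and partition constraints. arXiv:2612.07381, 2026.
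11. J. Dreier, N. Mählmann, S. Toruńczyk. Flip-breakability: A combinatorial dichotomy for monadically dependent graph classes. STOC 2024.
12. J. Dreier, N. Mählmann, S. Toruńczyk. First-order model checking on monadically dependent graph classes. arXiv:2611.08143, 2026.
13. C. Feier, C. Lutz, M. Przybyłko. Answer counting under guarded TGDs. *Logical Methods in Computer Science*, 2023.
14. N. Fischer. The hyperclique hypothesis is false. arXiv:2611.03880, 2026.
15. D. Giammarresi, A. Restivo. Two-dimensional languages. In *Handbook of Formal Languages*, vol. 3, 1997.
16. W. Kazana, L. Segoufin. Enumeration of first-order queries on classes of structures with bounded expansion. PODS 2013.
17. D. Olteanu, J. Závodný. Factorised representations of query results: Size bounds and readability. ICDT 2012.
18. M. Yannakakis. Algorithms for acyclic database schemes. VLDB 1981.

## A Proof of Theorem 10

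We reduce from the finite tiling problem. An instance consists of a finite set $\Gamma$ of tiles, horizontal and vertical compatibility relations on $\Gamma$, and the sets of tiles allowed along each of the four borders. It is undecidable whether some non-empty rectangle can be tiled accordingly; this is the emptiness problem for domino systems [15]. We first use EGDs and denial constraints and remove them at the end.

**The constraints.** Encode a tiling by the word $\#r_1\#r_2\#\cdots\#r_h\#$. Here $r_i$ is row $i$, read from left to right for odd $i$ and from right to left for even $i$. A complete deterministic finite automaton can check this format, the horizontal conditions, and the border conditions. It does not check the vertical conditions or that the rows have equal length.

The schema has binary symbols $N_\gamma$ for $\gamma\in\Gamma\cup\{\#\}$, binary symbols $A,B,M,\sim$, and a unary symbol $Q_s$ for each state $s$. We write $N$ for the union of the $N_\gamma$; a condition on $N$ stands for one dependency per choice of labels. A *source* is a value $x$ with $A(x,x)$, and a *sink* is one with $B(x,x)$. The set $\mathcal T$ says the following.

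- **(a)** $N$ is one-to-one. Sources have no $N$-predecessor and sinks have no $N$-successor.
- **(b)** $\sim$ is an equivalence relation on the values that occur in non-filter facts. $A$ and $B$ are symmetric, transitive, and contained in $\sim$.
- **(c)** If $N(x,y)$ and $N(x',y')$, then $x\sim x'$ if and only if $y\sim y'$. The same holds for $M$. Moreover, $M(x,y)\wedge M(x',y')\wedge x\sim x'\to M(x,y')$.
- **(d)** Sources satisfy $Q_s$ for the initial state $s$. The $Q_s$ propagate along $N_\gamma$-edges according to the transition function. No sink satisfies $Q_s$ for a rejecting state $s$.
- **(e)** $N_\#(x,y)\to M(x,y)$. For $(\gamma,\delta)\ne(\#,\#)$, the body $N_\gamma(x',x)\wedge M(x,y)\wedge N_\delta(y,y')$ implies $M(x',y')$ if $\gamma,\delta$ are vertically compatible tiles, and $\bot$ otherwise.

All of these are full TGDs, EGDs, or denial constraints.

Suppose that a $\mathcal T$-database has an $N$-path from a source to a sink. By (d), the automaton accepts its label. By (e), when we move outwards from an inner $\#$, the letters on the two sides are vertically compatible until both sides reach $\#$ at the same time. So the label encodes a tiling.

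**If a tiling exists, then $\mathcal T$ is not rectangular.** Take a path labeled with the code $w$ of the tiling. Interpret the $Q_s$ by the run of the automaton, and let $M$ be the least relation required by (e). At an inner $\#$, $M$ matches the nodes of the preceding row with those of the following row. Apart from that, it contains only the first and the last edge. So $M$ is one-to-one and no denial in (e) applies.

Take three copies of this path, indexed by $(0,0)$, $(0,1)$, and $(1,0)$. Let $\sim$ relate nodes at the same position, and let $M$ relate all copies of $M$-related positions. Let $A$ relate the first nodes of copies with the same first index. Let $B$ relate the last nodes of copies with the same second index. This database satisfies (a)–(e).

Consider the binary CQ that follows an $A$-edge, then a path labeled $w$, and then a $B$-edge. It relates the first node of copy $(i,j)$ to the last node of copy $(i',j')$ if and only if $(i,j')\ne(1,1)$. Its answer set is not rectangular.

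**If no tiling exists, then $\mathcal T$ is rectangular.** Let $D$ be a $\mathcal T$-database. Call $(u,j)$ an *anchor* of $x$ if $u$ is a source from which $x$ is reached in $j$ $N$-steps, or a sink that is reached from $x$ in $j$ $N$-steps. By (a), and since no path leads from a source to a sink, every value has at most one anchor.

Let $\theta_0$ be the identity, and let $\theta_2$ be the union of $\sim$ and the identity. Let $x\,\theta_1\,x'$ hold if $x=x'$ or if $x$ and $x'$ have anchors $(u,j)$ and $(u',j)$ with $A(u,u')$ or $B(u,u')$. These are equivalence relations, and every binary relation has a level.

- Each $N_\gamma$ has level $0$. Condition (L2) is trivial. Condition (L1) holds for $\theta_0$ by (a) and for $\theta_2$ by (c). It holds for $\theta_1$ because, by (a), one end of an $N$-edge has an anchor exactly if the other does. The two anchors then have the same value $u$, and the distance increases by one along the edge for a source and decreases by one for a sink.
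- $A$ and $B$ have level $1$. They are contained in $\theta_1$ and $\theta_2$, which gives (L1). On sources $\theta_1$ coincides with $A$, and on sinks it coincides with $B$, which gives (L2).
- $\sim$ and $M$ have level $2$, by (b) and (c).

By Lemmas 9 and 7, $\mathcal T$ is rectangular.

**Removing EGDs and denial constraints.** We use the standard axiomatization of equality. Add a binary symbol $\approx$. Add full TGDs stating that $\approx$ is an equivalence relation on the values in non-filter facts, and that all relations of the schema are closed under replacing a value with an equivalent one. In the EGDs, replace $=$ with $\approx$. Replace each denial $\phi\to\bot$ with $\phi\wedge u\approx u\wedge v\approx v\to u\approx v$, for fresh variables $u,v$. The result $\mathcal T'$ is a finite set of full TGDs.

A $\mathcal T$-database becomes a $\mathcal T'$-database when $\approx$ is interpreted as equality. So if $\mathcal T'$ is rectangular, then so is $\mathcal T$.

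Conversely, let $\mathcal T$ be rectangular and let $D$ be a $\mathcal T'$-database. The quotient of its non-filter part by $\approx$ either satisfies $\mathcal T$ or has a single element. In both cases, every full filter-free CQ has a read-once answer set on the quotient, where $\approx$ is equality. Replacing each leaf with the union of the leaves for the members of its class gives an expression for the answer set on $D$.

Filters and quantifiers add only restrictions, unary factors, and projections. By Lemma 7, every CQ thus has a read-once answer set on $D$, and $\mathcal T'$ is rectangular. Hence $\mathcal T'$ is rectangular if and only if no tiling exists. ∎
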